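# Limit Sets of Efficient Points in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When compact convex sets $C_n\subset R^p$ converge to $C$, the cluster points of their Pareto efficient sets form a set lying between the efficient and the weakly efficient sets of $C$. We determine which sets occur: they are exactly the closed intermediate sets whose locally efficient points are all efficient. The exterior penalty method, with convex penalty functions, produces the same class. If each coordinate has a unique minimizer on $C$, this is also the class of Hausdorff limits. Although the efficient set of a compact convex set is contractible, a Hausdorff limit of such sets can be homeomorphic to a $(p-2)$-sphere when $p\ge4$, and to any compact connected polyhedron when $p$ is large enough. For $p=3$ it is always homeomorphic to a plane continuum with connected complement.

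**Key words.** Convex multiobjective optimization, $\epsilon$-efficiency, local efficiency, Pareto set, penalization, set convergence, stability.

**AMS subject classifications (2020).** 90C29, 90C31, 49J53, 52A20.

## Introduction

Pareto efficiency is not preserved when a multiobjective optimization problem (MOP) is approximated. For the convergence introduced by Lemaire [4], and under compactness assumptions, every efficient value of the limit problem is a limit of efficient values. However, a limit of efficient solutions is in general only weakly efficient ([4], Theorems 2.1 and 2.3, Remark 2.5). The set of all limit values therefore lies somewhere between two frontiers. We ask which of the intermediate sets can be produced by *convex* approximations.

The stability of convex problems has been studied by Tanino [11], Lucchetti and Miglierina [6], and Miglierina and Molho [7], who give conditions for upper and lower convergence to the efficient set. Limit sets generated by branch-and-bound methods are examined in [2]. To our knowledge, the limits of convex problems that occur when upper convergence fails have not been described.

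Section 1 introduces admissible sets, which are the closed intermediate sets without false local Pareto minima. In Section 2 we prove that convex approximations have admissible limit sets, and that every set admissible for a compact convex set is obtained in this way. Section 3 does the same for the penalty method. Section 4 shows that the contractibility theorem of Peleg [9] (see also [5]) does not pass to the limit, and that holes first appear in Hausdorff limits with four objectives.

## 1. Admissible Sets

Let $Y=R^p$, $p\ge2$, and $Y_+=R^p_+$. We write $u\leqq v$ (resp. $u<v$) if $u_i\le v_i$ (resp. $u_i<v_i$) for all $i$. We say that $u$ *dominates* $v$ if $u\leqq v$ and $u\ne v$. The unit vectors are $e^i$, their sum is $e$, and $u_J=(u_j)_{j\in J}$. We use the maximum norm, with closed unit ball $Q$ and Hausdorff distance $d$. For sets $A_n\subset Y$, $\mathrm{Ls}\,A_n$ is the set of cluster points of sequences $a^n\in A_n$.

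Let $P=(C,f)$ be a MOP, with $f:C\to Y$, and let $\epsilon\in Y$. As in [4], a point $x\in C$ belongs to $\epsilon\text{-}E_s(P)$ if no $f(x')+\epsilon$, $x'\in C$, dominates $f(x)$. It belongs to $\epsilon\text{-}E_w(P)$ if no $x'\in C$ satisfies $f(x')+\epsilon<f(x)$. The prefix is omitted when $\epsilon=0$. A set $A\subset Y$ is identified with the MOP $(A,\text{identity})$.

Two classical facts will be used.

* If $A$ is closed and bounded below, then for every $u\in A$ there is $z\in E_s(A)$ with $z\leqq u$.
* If $A$ is nonempty, compact and convex, then $E_s(A)$ is connected [8, 9].

In this section $A\subset Y$ is nonempty, closed, convex and bounded below.

DEFINITION 1.1. A closed set $S$ is *admissible* for $A$ if
$$E_s(A)\subset S\subset E_w(A)$$
and every $x\in S\setminus E_s(A)$ is a limit of points of $S$ which dominate $x$.

REMARK 1.1.

1. The last condition says that a point which is efficient in one of its neighbourhoods in $S$ is efficient in $A$. In particular, isolated points of $S$ are efficient.
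2. If $A$ is compact, a subset of $A$ is admissible for $A$ if and only if it is admissible for $A+Y_+$.

DEFINITION 1.2. For $x\in A$, the set of *frozen* objectives is
$$J(x):=\{j;\ a_j=x_j\text{ for all }a\in A\text{ with }a\leqq x\}.$$
Its complement in $\{1,\dots,p\}$ is denoted by $I(x)$.

PROPOSITION 1.1. *Let $x\in A$, $J=J(x)$ and $I=I(x)$.*

1. *There is $x'\in A$ with $x'_J=x_J$ and $x'_i<x_i$ for all $i\in I$. Thus $x\in E_w(A)$ iff $J\neq\emptyset$, and $x\in E_s(A)$ iff $I=\emptyset$.*
2. *If $a\in A$ and $a_J\leqq x_J$, then $a_J=x_J$.*
3. *If $A$ is compact, $J\ne\emptyset$ and $\eta>0$, there is $y\in Y$ with $y_J\geqq e_J$, $y_I=0$ and $y\cdot(a-x)>-\eta$ for all $a\in A$.*

*Proof.* 1. For each $i\in I$ choose a point of $A$ below $x$ with a smaller $i$-th coordinate, and average these points. If $I=\emptyset$, take $x'=x$.

2. For small $t>0$ we have $(1-t)x'+ta\leqq x$, so the $J$-components of this point equal $x_J$.

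3. Let $y$ range over $\{y_J\geqq e_J,\ y_I=0\}$. By 2, $\sup_y y\cdot(a-x)$ is $0$ if $a_J=x_J$, and $+\infty$ for all other $a\in A$. Since $A$ is compact, the minimax theorem ([10], Corollary 37.3.2) gives
$$\sup_y\min_{a\in A}y\cdot(a-x)=\min_{a\in A}\sup_y y\cdot(a-x)=0.\qquad\square$$

Assertion 3 is in the spirit of the density theorem of [1]. The next proposition is a variant of Koch's theorem on arcs in ordered spaces [3], and we prove it directly. A *descent path of $x$* is a continuous, componentwise nondecreasing map $\gamma:[0,1]\to A$ with $\gamma(0)\in E_s(A)$ and $\gamma(1)=x$.

PROPOSITION 1.2. *If $A$ is compact and $S$ is admissible for $A$, every $x\in S$ has a descent path contained in $S$.*

*Proof.* Put $s(u)=e\cdot u$. Nondecreasing paths in a bounded set are uniformly Lipschitz once they are parametrized proportionally to $s$. By Ascoli's theorem, the starting points of the nondecreasing paths in $S$ ending at $x$ therefore form a compact set. Let $z$ minimize $s$ on this set, and suppose $z\notin E_s(A)$.

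Take $z'$ as in Proposition 1.1(1), and let $\rho=\min_{i\in I(z)}(z_i-z'_i)>0$. Any $u\in A$ with $u\leqq z$ and $s(z)-s(u)<\rho$ is dominated by $z'$.

Fix $\delta>0$. Put $z^0=z$, and let $z^{k+1}$ minimize $s$ on
$$\{u\in S;\ u\leqq z^k,\ s(u)\ge s(z^k)-\delta\}.$$
The sequence decreases to some $z^\infty\in S$. Suppose $u\in S$ dominates $z^\infty$ and $s(u)>s(z^\infty)-\delta$. Then $u$ belongs to the above set for large $k$, so $s(z^{k+1})<s(z^\infty)$, which is impossible. By admissibility $z^\infty\in E_s(A)$, whence $s(z)-s(z^\infty)\ge\rho$.

The polygonal line through the $z^k$ is a nondecreasing path from $z^\infty$ to $z$ which stays within $\delta$ of $S$. Letting $\delta\to0$, we obtain a nondecreasing path in $S$, ending at $z$, along which $s$ increases by at least $\rho$. This contradicts the choice of $z$. □

We shall also represent an increasing path as the line of corners of a convex function of Leontief type, $\max_i h_i(u_i)$.

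PROPOSITION 1.3. *Let $g_i:[0,1]\to R$, $i\in I$, be finitely many continuous, piecewise affine, strictly increasing functions. There exist a continuous strictly decreasing $\theta:[0,1]\to R$ with $\theta(1)=0$, and convex, piecewise affine, strictly decreasing $h_i:R\to R$, such that $h_i\circ g_i=\theta$ for all $i$.*

*Proof.* Take a common subdivision, and let $c_{ir}>0$ be the slope of $g_i$ on its $r$-th interval. Give $\theta$ the slope $-\lambda^r$ on that interval. The successive slopes $-\lambda^r/c_{ir}$ of $\theta\circ g_i^{-1}$ increase with $r$ if $\lambda>0$ is small. Extend $\theta\circ g_i^{-1}$ to $R$ using its first and last slopes. □

## 2. Main Results on Limit Sets

Let $X$ be a Hausdorff topological vector space. Following [4], with objectives extended by $+\infty$ outside the feasible sets, we write $P_n=(C_n,f^n)\to P=(C,f)$ if
$$\forall x\in C\ \ \exists x_n\in C_n,\ x_n\to x,\quad\limsup f^n_i(x_n)\le f_i(x)\ \text{ for all }i,\tag{1}$$
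$$x_n\to x\ \Longrightarrow\ \liminf f^n_i(x_n)\ge f_i(x)\ \text{ for all }i.\tag{2}$$
For compact subsets of $Y$ with the identity as objective, both conditions hold when $d(C_n,C)\to0$.

THEOREM 2.1. *Let $P_n\to P$. Assume that $C$ and the $C_n$ are nonempty closed convex subsets of a sequentially compact set $D\subset X$, and that the components of $f$ and $f^n$ are convex and lower semicontinuous. Let $\epsilon^n\geqq0$, $\epsilon^n\to0$, and let $Z_n$ be $\epsilon^n\text{-}E_s(P_n)$ or $\epsilon^n\text{-}E_w(P_n)$. Then $S:=\mathrm{Ls}\,f^n(Z_n)$ is admissible for $U:=f(C)+Y_+$.*

*Proof.* The sets $U$ and $U_n:=f^n(C_n)+Y_+$ are closed, convex and bounded below, and
$$E_s(U_n)=f^n(E_s(P_n))\subset f^n(Z_n).$$
By (1), each point of $U$ is a limit of points of $U_n$. By (2) and the compactness of $D$, any sequence or subsequence $u^n\in U_n$ which is bounded above is bounded, and its cluster points lie in $U$.

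The two inclusions are obtained as in [4]. Given $z\in E_s(U)$, take $u^n\in U_n$ tending to $z$ and $z^n\in E_s(U_n)$ with $z^n\leqq u^n$. Then $z^n\to z$, so $z\in S$. Next let $u\in S$, so that along a subsequence $u^n=f^n(x_n)\to u$ with $x_n\in Z_n$. Then $u\in U$. If some $v\in U$ satisfied $v<u$, points $v^n\in U_n$ tending to $v$ would eventually satisfy $v^n+\epsilon^n<u^n$, contradicting $x_n\in Z_n$. Hence $u\in E_w(U)$.

Suppose now that this point $u$ is not efficient. Choose $z\in E_s(U)$ dominating $u$, and $z^n\in E_s(U_n)$ tending to $z$. The componentwise maximum $b^n$ of $u^n$ and $z^n$ tends to $u$. The set $A_n=\{v\in U_n;\ v\leqq b^n\}$ is compact and convex. Thus $E_s(A_n)=E_s(U_n)\cap A_n$ is connected, and it contains $z^n$.

Choose $x'_n\in E_s(P_n)$ with $f^n(x'_n)\leqq u^n$. On the segment $[x_n,x'_n]$ the map $f^n$ is continuous, its components being finite, convex and lower semicontinuous. It also satisfies $f^n\leqq u^n$ there, so the segment lies in $Z_n$. The union of its image with $E_s(A_n)$ is a connected subset of $f^n(Z_n)\cap A_n$ containing $u^n$ and $z^n$.

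Let $0<\delta<\|u-z\|$. For large $n$ this connected set contains a point at distance exactly $\delta$ from $u$. A cluster point of these points belongs to $S$, dominates $u$, and is at distance $\delta$ from $u$. □

REMARK 2.1. Convexity of the approximations is needed. For $C=[0,1]^2$ and $C_n=(C+e^1/n)\cup\{e^2\}$, the efficient sets converge to $\{0,e^2\}$, which is not admissible.

From now on $C$ is a nonempty compact convex subset of $Y$. For the converse we must make prescribed descent paths efficient without creating efficient points far from these paths and from $E_s(C)$.

PROPOSITION 2.1. *Let $\gamma^1,\dots,\gamma^N$ be descent paths in $C$ of points $x^k\in E_w(C)\setminus E_s(C)$. Assume that no singleton occurs twice among the sets $J(x^k)$. Put*
$$T=E_s(C)\cup\bigcup_k\gamma^k([0,1]).$$
*For every $\alpha>0$ there is a compact convex set $C'$ with $d(C',C)\le\alpha$ and $d(E_s(C'),T)\le\alpha$. If $C$ is a polytope, $C'$ can be taken to be a polytope.*

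*Proof.* Write $z^k=\gamma^k(0)$, $J_k=J(x^k)$, $I_k=I(x^k)$ and $U=C+Y_+$. Both $J_k$ and $I_k$ are nonempty, and the $J_k$-components of $\gamma^k$ are constant.

Choose a polygonal path $g^k$ in $Y$, uniformly within $\alpha/2$ of $\gamma^k$, with $g^k(0)=z^k$, constant $J_k$-components and strictly increasing $I_k$-components. Define $T'$ as $T$, with $g^k$ in place of $\gamma^k$. Let $\theta_k$ and $h^k_i$, $i\in I_k$, be given by Proposition 1.3.

The Chebyshev function
$$H_k(a)=\max_{1\le i\le p}(a_i-z^k_i)$$
is convex and nondecreasing. Since $z^k$ is efficient, $H_k>0$ on $C\setminus\{z^k\}$. Let $B\ge1$ be an upper bound for all $H_k(a)$, $a\in C$, and all $h^k_i(u_i)$, $u\in U$.

These data remain fixed. The objects constructed below depend on a parameter $\eta\in(0,1]$ which will tend to zero.

*Step 1. Separating the paths.* We construct affine functions $\ell_k$ and points $w^k$ such that:

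(a) $\ell_k$ depends only on $u_{J_k}$, and its coefficients on $J_k$ are at least $1$;

(b) $\ell_k>-\eta$ on $C$;

(c) $z^k<w^k\leqq z^k+\eta e$, $\ \ell_k(w^k)=0$, and $\ell_m(w^k)>0$ for $m\ne k$.

Treat the distinct sets $J$ among the $J_k$ in order of nonincreasing cardinality. When $J$ is reached, choose $\eta_J\in(0,\eta]$ not exceeding any component of the vectors $w^m-z^m$ already constructed. For each $k$ with $J_k=J$, let $y^k$ be given by Proposition 1.1(3) for $x^k$ and $\eta_J$. Set
$$L_J(u)=\min_{k:\,J_k=J}y^k\cdot(u-z^k)-\tau\sum_{j\in J}\exp(-u_j).$$
Since $z^k_J=x^k_J$, we can take $\tau>0$ so small that $L_J>-\eta_J$ on $C$. The function $L_J$ is a strictly concave function of $u_J$. It is negative at each $z^k$ with $J_k=J$, and
$$L_J(u+v)\ge L_J(u)+\sum_{j\in J}v_j\qquad(v\geqq0).\tag{3}$$

Consequently every ray in $R^J$ issuing from $z^k_J$ in a strictly positive direction meets $\{L_J=0\}$, at a point whose coordinates exceed those of $z^k_J$ by positive amounts smaller than $\eta_J$. Choose such points $w^k_J$, pairwise distinct. This is possible because there are infinitely many rays if $|J|\ge2$, and only one index $k$ if $|J|=1$. Put $w^k_i=z^k_i+\eta$ for $i\notin J$.

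Let $\ell_k$ be an affine function of $u_J$ which majorizes $L_J$ and agrees with it at $w^k_J$. Then (b) holds. Also (3) gives $\ell_k(w^k+e^j)\ge1$ for $j\in J$, which proves (a).

It remains to check that $\ell_m(w^k)>0$ for $m\ne k$. If $J_m=J_k$, this follows from strict concavity. Otherwise some $j\in J_m$ satisfies $w^k_j-z^k_j\ge\eta_{J_m}$. Indeed, either there is $j\in J_m\setminus J_k$, or $J_m$ is a proper subset of $J_k$ and was treated later. By (3),
$$\ell_m(w^k)\ge L_{J_m}(w^k)\ge L_{J_m}(z^k)+\eta_{J_m}>0.$$

*Step 2. The perturbed set.* Choose $\rho\in(0,\eta]$ with $\rho\le\ell_m(w^k)$ for all $m\ne k$, and put $\delta=\rho/(3B)$. Let $V$ be the set of $u\in Y$ for which there is $a\in C$, called a *witness*, such that $a\leqq u$ and, for all $k$,
$$\ell_k(u)\ge\delta H_k(a),\tag{4}$$
$$\ell_k(u)\ge\delta^2h^k_i(u_i)\qquad(i\in I_k),\tag{5}$$
$$\ell_k(u)+\ell_m(u)\ge\rho\qquad(m\neq k).\tag{6}$$
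The set $V$ is closed and convex, and every $\ell_k$ is nonnegative on it by (4). The right-hand sides of (4) and (5) are at most $\rho/3$. By (a) and (b), $\ell_k(a+2\eta e)>\eta$ for $a\in C$. Therefore
$$C+2\eta e\subset V\subset U.\tag{7}$$

*Step 3. Each point of $T'$ is approached by $E_s(V)$ as $\eta\to0$.* Let $a\in E_s(C)$. By (7) there is a point of $E_s(V)$ in $\{u\in U;\ u\leqq a+2\eta e\}$, and these compact sets shrink to $\{a\}$.

Now fix $k$ and $t\in(0,1]$. Define $u$ by
$$u_i=g^k_i(t)\quad(i\in I_k),\qquad u_j=w^k_j+\kappa\quad(j\in J_k),$$
where $\kappa\ge0$ is determined by $\ell_k(u)=\delta^2\theta_k(t)$. Then $\kappa\le\delta^2B\le\eta$, so $\|u-g^k(t)\|\le2\eta$. For small $\eta$ we have $u\geqq w^k$, hence $\ell_m(u)\ge\rho$ for $m\neq k$. It follows that $u\in V$, with witness $z^k$.

If $v\in V$ and $v\leqq u$, then for all $i\in I_k$,
$$\ell_k(v)\le\ell_k(u)=\delta^2h^k_i(u_i)\le\delta^2h^k_i(v_i)\le\ell_k(v).\tag{8}$$
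Equality holds throughout, and strict monotonicity gives $v=u$. Thus $u\in E_s(V)$.

*Step 4. There are no other limits.* Let $u\in E_s(V)$. Since the $H_k$ are nondecreasing, $u$ has a witness $a\in E_s(C)$. Put
$$M=\{i;\ u_i>a_i+2\eta\}.$$
If $M=\emptyset$, then $u$ is within $2\eta$ of $E_s(C)$.

Suppose $i\in M$. For each $k$ with $i\in J_k$, (a) and (b) give $\ell_k(u)>\eta\ge\rho$, so all the inequalities (4)–(6) in which $\ell_k$ occurs are strict. The other $\ell_k$ do not depend on $u_i$. Since $u_i$ cannot be decreased, there must be a $k$ with $i\in I_k$ and
$$\ell_k(u)=\delta^2h^k_i(u_i)\le\delta^2B\le\rho/3.$$
By (6), this $k$ is the same for all $i\in M$. From (4) and (5) we obtain
$$H_k(a)\le\delta B\le\eta,\qquad h^k_i(u_i)=\max_{r\in I_k}h^k_r(u_r)\ge0\quad(i\in M).\tag{9}$$
In particular $u_i\le g^k_i(1)$ for $i\in M$, so the sets $E_s(V)$ are uniformly bounded.

Consider a sequence of such points $u$ with $\eta\to0$. After extraction, $M\neq\emptyset$ and $k$ are constant and $u\to\bar u$. By (9), $a\to z^k$. Hence $\bar u\geqq z^k$, and $\bar u_i=z^k_i$ for $i\notin M$. The number $\max_{r\in I_k}h^k_r(\bar u_r)$ lies in $[0,\theta_k(0)]$, so it equals $\theta_k(t)$ for some $t$. By (9), $\bar u_i=g^k_i(t)$ for $i\in M$.

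If $M=I_k$, then $\bar u=g^k(t)$. Otherwise some $r\in I_k$ has $\bar u_r=z^k_r$, which forces $t=0$ and $\bar u=z^k$. In both cases $\bar u\in T'$.

*Step 5. Truncation.* As $T'$ is bounded, Steps 3 and 4 give $d(E_s(V),T')\to0$. Fix $\eta\le\alpha/2$ such that $d(E_s(V),T)\le\alpha$, and put
$$C'=V\cap(C+\alpha Q).$$
By (7), $d(C',C)\le\alpha$. Since $T\subset C$, we have $E_s(V)\subset C'\subset V$, whence $E_s(C')=E_s(V)$. If $C$ is a polytope, $V$ is a projection of a polyhedron, so $C'$ is a polytope. □

We can now answer the question of the Introduction.

THEOREM 2.2. *Let $C\subset Y$ be nonempty, compact and convex. A set $S$ equals $\mathrm{Ls}\,E_s(C_n)$ for some compact convex sets $C_n$ with $d(C_n,C)\to0$ if and only if $S$ is admissible for $C$.*

*In that case one may require $d(C_n,C)\le\alpha_n$ for any given positive $\alpha_n\to0$. The $C_n$ may be taken to be polytopes if $C$ is one.*

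*Proof.* Necessity follows from Theorem 2.1 and Remark 1.1(2).

Let $S$ be admissible. If $S=E_s(C)$, take $C_n=C$. Otherwise choose a sequence $x^n$ dense in $S\setminus E_s(C)$ in which each term occurs infinitely often. By Proposition 1.2, $x^n$ has a descent path in $S$. Apply Proposition 2.1 to this single path with $\alpha=\alpha_n$. The resulting set $C_n$ satisfies
$$E_s(C_n)\subset S+\alpha_nQ,\qquad E_s(C)\cup\{x^n\}\subset E_s(C_n)+\alpha_nQ.$$
Hence $\mathrm{Ls}\,E_s(C_n)=S$. □

A compact set $S$ will be called a *Hausdorff limit for $C$* if there are compact convex sets $C_n$ with $d(C_n,C)\to0$ and $d(E_s(C_n),S)\to0$. Such a set is admissible by Theorem 2.2.

THEOREM 2.3. *Let $S$ be admissible for the compact convex set $C$, and assume that the points $x\in S$ with $|J(x)|\ge2$ are dense in $S$. Then $S$ is a Hausdorff limit for $C$.*

*Proof.* Choose a finite $1/n$-net of $S$ consisting of such points. Apply Proposition 2.1, with $\alpha=1/n$, to descent paths in $S$ of the nonefficient points of the net. If there are none, take $C_n=C$. Then $d(C_n,C)\le1/n$ and $d(E_s(C_n),S)\le2/n$. □

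COROLLARY 2.1. *If each coordinate has a unique minimizer on $C$, the Hausdorff limits for $C$ are exactly the admissible sets.*

*Proof.* If $J(x)=\{j\}$, Proposition 1.1 shows that $x$ and $x'\ne x$ both minimize the $j$-th coordinate. So $|J(x)|\ge2$ throughout $E_w(C)$. □

REMARK 2.2. If auxiliary variables are allowed, the converse of Theorem 2.1 extends to other objectives. Let $P=(G,f)$, with $G$ compact and convex in a normed space $X$ and $f$ convex and continuous. Let $S$ be compact and admissible for $U=f(G)+Y_+$.

Take an upper bound $b$ of $f(G)\cup S$. Then $S$ is admissible for $K=\{u\in U;\ u\leqq b\}$, and Theorem 2.2 provides sets $K_n$. In $X\times Y$ put
$$G_n=\{(x,v/n);\ x\in G,\ v\in K_n,\ f(x)\leqq v+d(K_n,K)e\},\qquad f^n(x,w)=nw.$$
The convex problems $P_n=(G_n,f^n)$ satisfy (1) and (2) with limit $(G\times\{0\},f)$. Since $f^n(G_n)=K_n$, we get $\mathrm{Ls}\,f^n(E_s(P_n))=S$.

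## 3. Application to Exterior Penalization

Let $D=C+Q$. A *convex penalty* is a convex function $\phi:Y\to R_+$ whose zero set is $C$. The penalized problems of [4, 12] are
$$P_r=(D,F_r),\qquad F_r(x)=x+r\phi(x)e.$$
They converge to $(C,\text{identity})$ along every sequence $r_n\to\infty$ ([4], Proposition 3.1). Although one function $\phi$ generates the whole sequence, the class of limit sets is no smaller than before.

PROPOSITION 3.1. *A set $S$ equals $\mathrm{Ls}\,E_s(P_{r_n})$ for some convex penalty and some sequence $r_n\to\infty$ if and only if it is admissible for $C$.*

*Proof.* If $x\in E_s(P_r)$, then $r\phi(x)\le\mathrm{dist}(x,C)$, since otherwise a nearest point of $C$ would be strictly better. As $r\to\infty$, it follows that $\phi(x)$, then $\mathrm{dist}(x,C)$, and then $r\phi(x)$ tend to zero uniformly on $E_s(P_r)$. Thus
$$\mathrm{Ls}\,E_s(P_{r_n})=\mathrm{Ls}\,F_{r_n}(E_s(P_{r_n}))\subset C,\tag{10}$$
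and Theorem 2.1 gives necessity.

Conversely, let $S$ be admissible. For $n\ge1$ put $\alpha_n=4^{-n}$ and $r_n=16^n$. Take $C_n$ from Theorem 2.2 and set $K_n=C_n+2\alpha_nQ$. Then
$$C+\alpha_nQ\subset K_n\subset C+3\alpha_nQ\subset D,\qquad E_s(K_n)=E_s(C_n)-2\alpha_ne.$$
Consider the signed distance
$$\Delta_n(x)=\max_{\sum|v_i|=1}\Big(v\cdot x-\max_{a\in K_n}v\cdot a\Big).$$
It is convex and vanishes on $\partial K_n$. For $t\ge0$, we have $\Delta_n(x)\le t$ iff $x\in K_n+tQ$, and $\Delta_n(x)\le-t$ iff $x+tQ\subset K_n$. In particular $x+\Delta_n(x)e\in K_n+Y_+$ for all $x$. Define
$$\phi(x)=\sup_{m\ge1}\frac{\max\{0,\ \Delta_m(x)+\alpha_m/4\}}{r_m}.$$
This function is finite and convex. It vanishes on $C$, where $\Delta_m\le-\alpha_m$, and it is positive elsewhere because $\bigcap_mK_m=C$.

Let $x\in\partial K_n$. The terms with $m<n$ vanish, since $K_n+(\alpha_m/4)Q\subset K_m$. For $m>n$ we have $\Delta_m(x)\le3\alpha_n$, so the $m$-th term is at most $4\alpha_n/r_m\le\alpha_n/(4r_n)$. Hence $r_n\phi=\alpha_n/4$ on $\partial K_n$, while $r_n\phi\ge\Delta_n+\alpha_n/4$ everywhere. Therefore
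$$E_s(K_n)+\tfrac{\alpha_n}4e\ \subset\ F_{r_n}(D)\ \subset\ K_n+\tfrac{\alpha_n}4e+Y_+.$$
It follows that $F_{r_n}(E_s(P_{r_n}))=E_s(C_n)-\frac74\alpha_ne$, and (10) completes the proof. □

## 4. Application to the Topology of Limit Sets

By Peleg's theorem [9], the efficient set of a nonempty compact convex subset of $Y$ is contractible. With three objectives, a trace of this property remains in the limit.

PROPOSITION 4.1. *Let $p=3$ and let $S$ be a Hausdorff limit for $C$. The orthogonal projection along $e$ maps $S$ homeomorphically onto a compact connected subset of the plane whose complement is connected.*

*Proof.* The set $S$ is connected, being a Hausdorff limit of connected sets. Let $U=C+Y_+$. The projection maps $\partial U=E_w(U)$ homeomorphically onto the plane. The complement of a compact plane set has only one unbounded component. So it suffices to show that each $x\in\partial U\setminus S$ is the origin of a ray contained in $\partial U\setminus S$.

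Take $I=I(x)$ relative to $U$. It has one or two elements. By Proposition 1.1(2), the rays $x+R_+e^i$, $i\in I$, lie in $\partial U$.

Suppose $I=\{i\}$ and $x+\lambda e^i\in S$ for some $\lambda>0$. By Proposition 1.1(2), a descent path of this point in $S$ stays on the line $x+Re^i$. Its efficient endpoint lies below $x$, so it passes through $x$. This contradicts $x\notin S$.

Suppose now that $I=\{1,2\}$, say, and that both rays meet $S$. With $U_n=C_n+Y_+$, there are $a^n,b^n\in E_s(U_n)$ such that
$$a^n\to x+\lambda e^1,\qquad b^n\to x+\mu e^2,\qquad\lambda,\mu>0.$$
Let $c^n$ be the lowest point of $U_n$ on the vertical line $\{u_1=b^n_1,\ u_2=a^n_2\}$. Put $\alpha_n=d(C_n,C)$ and take $x'$ from Proposition 1.1(1). We have $x'+\alpha_ne\in U_n$, and $u_3\ge x_3-\alpha_n$ on $U_n$ by Proposition 1.1(2). Hence $c^n$ exists for large $n$ and tends to $x$.

Since $x\notin S$, the point $c^n$ is not efficient in $U_n$ for large $n$. Thus $c^n-\beta e^1$ or $c^n-\beta e^2$ lies in $U_n$ for some $\beta>0$. Consider the first case. We have $a^n_1>c^n_1$ and $a^n_2=c^n_2$, so efficiency of $a^n$ forces $a^n_3<c^n_3$. The segment from $c^n-\beta e^1$ to $a^n$ then meets the vertical line strictly below $c^n$, a contradiction. The second case is symmetric, using $b^n$. □

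REMARK 4.1. The relative boundary of the square $C=[0,1]^2\times\{0\}\subset R^3$ is admissible. It is thus a limit set in the sense of Theorem 2.2, but it is not a Hausdorff limit. So the density assumption of Theorem 2.3 cannot be omitted.

With more objectives, Hausdorff limits can have holes.

PROPOSITION 4.2.

1. *For every $p\ge4$, some Hausdorff limit in $R^p$ is homeomorphic to the sphere of dimension $p-2$.*
2. *Every nonempty compact connected polyhedron $\Sigma\subset R^m$ (a finite union of simplices) is homeomorphic to a Hausdorff limit in $R^{m+3}$.*

*Proof.* 1. Let $S$ be the relative boundary of
$$C=\{(v,t,-t);\ v\in[0,1]^{p-2},\ t\in[0,1]\}.$$
The last two objectives are frozen at every point of $C$, and $E_s(C)$ is the edge $\{v=0\}\subset S$. Let $(v,t,-t)\in S$ with $v\ne0$. If $t\in\{0,1\}$ or some $v_i=0$, we can replace $v$ by $\lambda v$, $0<\lambda<1$, without leaving $S$. Otherwise some $v_i=1$, and we can decrease another coordinate of $v$, since $p-2\ge2$. So $S$ is admissible and Theorem 2.3 applies.

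2. Assume $0\in\Sigma$, and let $\lambda(x)$ be the Euclidean length of a shortest path in $\Sigma$ from $0$ to $x$. The map
$$\Psi(x)=(\lambda(x)+x_1,\ \dots,\ \lambda(x)+x_m,\ \lambda(x),\ 0,\ 0)$$
is continuous and injective. It is nondecreasing along every shortest path issuing from $0$. If $C$ is the convex hull of $\Psi(\Sigma)$, then $E_s(C)=\{0\}$ and the last two objectives are frozen everywhere. Thus $\Psi(\Sigma)$ is admissible, and Theorem 2.3 applies again. □

For the constant sequence $C_n=C$, the Hausdorff limit is the closure of $E_s(C)$, so Proposition 4.1 covers this closure when $p=3$. Four objectives suffice to produce a hole even in this case.

PROPOSITION 4.3. *There is a compact convex set $K\subset R^4$ such that the closure of $E_s(K)$ retracts onto a Jordan curve. In particular this closure is not simply connected.*

*Proof.* Let $W=\{w\in R^2;\ -1\le w_1\le0,\ w_1^2\le w_2\le1\}$. For $k\ge1$ put $t_k=-4^{-k}$, $\delta_k=t_k^2/4$ and
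$$\ell_k(w)=w_2-2t_kw_1+t_k^2=(w_2-w_1^2)+(w_1-t_k)^2.$$
Both coefficients of $\ell_k$ are positive. The caps $W_k=\{w\in W;\ \ell_k(w)\le\delta_k\}$ are pairwise disjoint, because $|w_1-t_k|\le|t_k|/2$ on $W_k$.

Let $(h^k_1(t),h^k_2(t))$ be $(-t,t^2)$ for even $k$ and $(t^2,-t)$ for odd $k$. On $[-1,0]$ these functions are convex and decrease strictly from $1$ to $0$. Define
$$K=\{(v,w)\in[-1,0]^2\times W;\ \ \ell_k(w)\ge\delta_kh^k_i(v_i)\ \text{ for }k\ge1,\ i=1,2\}.$$
The arc $\Gamma_k=\{v\in[-1,0]^2;\ h^k_1(v_1)=h^k_2(v_2)\}$ depends only on the parity of $k$. The two arcs meet only at their endpoints $(-1,-1)$ and $(0,0)$, so their union $\Gamma$ is a Jordan curve.

Let $(v,w)\in E_s(K)$. If $w$ lies in no cap, then $v=(-1,-1)$. If $w\in W_k$, only the constraints of index $k$ restrict $v$, and efficiency gives $h^k_i(v_i)=\ell_k(w)/\delta_k$ for $i=1,2$. In both cases $v\in\Gamma$.

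Conversely, for $v\in\Gamma_k$ the point $(v,\,t_k,\,t_k^2+\delta_kh^k_1(v_1))$ belongs to $K$, and it is efficient by the argument of (8). Letting $k\to\infty$ with fixed parity, we see that the closure of $E_s(K)$ contains $\Gamma\times\{0\}$. The required retraction is $(v,w)\mapsto(v,0)$. □

## 5. Conclusion

For a compact convex set of outcomes, convexity of the approximations imposes exactly one condition on the set of cluster points beyond the classical inclusions: its locally efficient points must be efficient. A dominated limit value can therefore always be lowered to an efficient one along a monotone path made of limit values. No stronger general statement is possible, even for convex penalization.

For Hausdorff limits the same description holds when each objective has a unique minimizer in the outcome set. Without that assumption, Theorem 2.3 gives a sufficient condition and Proposition 4.1 a further obstruction, but we have not obtained a full characterization.
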